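# The square-root limit of cost-based discount rules for stabilizing stochastic linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilizing gain for a linear system with state- and control-dependent noise can be computed by solving discounted stochastic linear quadratic (SLQ) problems while the discount factor is lowered to zero. The explicit rule of Zhang and Jia chooses each decrement from the current optimal cost. It needs $O(\kappa)$ updates, where $\kappa$ is the normalized undiscounted optimal cost. In this paper, we determine how far this bound can be improved by rules that observe the system only through optimal cost values. We give a rule with one step of memory that needs $O(\sqrt\kappa)$ updates and keeps the same guarantees. Our main result is a matching lower bound. In dimension of order $\sqrt\kappa$, every deterministic rule of this kind that preserves stability needs $\Omega(\sqrt\kappa)$ updates in the worst case, even with exact values and unlimited memory. The proof uses multiplicative noise to hide a slow mode from all the values observed so far. For values of fixed finite accuracy, we obtain the exponent $1/2-O(1/n)$ in each fixed dimension $n\ge9$, also for randomized rules. Finally, a scalar example shows that the linear bound is optimal for rules without memory.

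## 1. Introduction

Policy iteration (PI) solves infinite-horizon SLQ problems from trajectory data, but it must be started from a stabilizing gain (Li et al. [2]). Zhang and Jia [1] removed this requirement for Itô systems whose drift and diffusion depend on both the state and the control. They start from a discount factor $\alpha_0$ so large that the zero gain is admissible. They then alternate between computing the optimal discounted gain and lowering the discount factor by
$$
\Delta\alpha_j=\frac{\theta\mu}{2J^*_{\alpha_j}},\qquad \mu:=\lambda_1(Q)\lambda_1(\Sigma_0),\qquad \theta:=1-\frac1\zeta. \tag{1.1}
$$
Here $J^*_\alpha$ is the optimal discounted cost, $Q$ is the state weight, $\Sigma_0$ is the initial second moment, and $\zeta>1$. Each update preserves stability and multiplies the cost of the current gain by at most $\zeta$. The number of updates is at most $\lceil2\kappa/\theta\rceil$, where
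$$
\kappa:=\alpha_0J_0^*/\mu .
$$

The rule (1.1) needs no search, and it asks for only one number about the system per update. However, each update requires the solution of an SLQ problem, and $\kappa$ is large for weakly controlled systems. This paper is concerned with the smallest number of updates that can be achieved from the same information.

Varying the discount factor was used in decentralized control by Feng and Lavaei [3], and for stabilization by Lamperski [4] and Perdomo et al. [5]. The last two works search for the next discount factor, and the bound in [5] is quartic in the optimal cost. Zhao et al. [6] introduced an explicit discrete-time rule whose step is of the order of the reciprocal of the cost. Toso et al. [7] applied it on the unstable subspace, and Ozaslan et al. [8] treated deterministic continuous-time systems. For multiplicative noise, Cao et al. [9] recently used the largest eigenvalue of the value matrix in place of the cost. Their bound is linear in a uniform bound on that eigenvalue. Handwerker et al. [10] proved finite termination of a related scheme for games. To our knowledge, none of these works gives a sublinear bound, or a lower bound for a class of rules.

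In this paper, we study *cost rules*, which may use all the optimal cost values observed so far but no other observation of the system. We prove the following results.

1. An explicit cost rule with one step of memory keeps both guarantees of (1.1). With exact values, it stops after at most $\lceil\sqrt{8\kappa}/\theta\rceil$ updates (Theorem 3.1).
2. Every deterministic cost rule that preserves stability needs $\Omega(\min\{n,\sqrt\kappa\})$ updates on an explicit $n$-dimensional instance, even with exact values (Theorem 3.2). Thus the optimal dimension-free order for such rules is $\sqrt\kappa$.
3. If the values have accuracy $\eta\in(0,1]$ and $n\ge7k+2$, then $\Omega(k^{-2}\kappa^{k/(2k+2)}\eta^{1/(k+1)})$ expected updates are needed on the same instance. This holds even for randomized rules that may fail with probability $1/2$ (Theorem 3.3).
4. A deterministic cost rule without memory that preserves stability needs $\Omega(\kappa)$ updates on a scalar system (Proposition 4.1).

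All systems used for results 2 and 3 satisfy the hypotheses of [1], and their matrices are bounded by an absolute constant. Their matrix $\Sigma_0$ has one large entry; Remark 2 gives a variant with $\Sigma_0=I$. The lower bounds do not cover rules that inspect the gain or the value matrix, or that test trial discount factors.

The lower bounds follow the resisting-oracle pattern of Nemirovski and Yudin [11]. The main task is to build a system that reproduces all observed costs exactly and yet has a slow mode. We borrow the partial fraction expansion of reactance functions (Foster [12]), and the idea from positive realization theory of paying for signed terms with a dominant pole (Benvenuti and Farina [13]). The upper bound refines [1, Lemma 3.2] by a semigroup argument in the spirit of Datko [14].

Section 2 states the problem and defines cost rules. Section 3 proves the upper and lower bounds, and Section 4 treats a scalar example. Two lemmas on rational functions are proved in the appendix.

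**Notation.** We write $\lambda_1(\cdot)$ and $\lambda_n(\cdot)$ for the smallest and largest eigenvalues of a symmetric matrix, $\|\cdot\|_2$ for the spectral norm, and $\preceq$ for the semidefinite order. In the proofs, all constants implied by $O(\cdot)$ are absolute.

## 2. Problem formulation and preliminaries

**A. Problem formulation**

Consider the system
$$
dX(t)=[AX(t)+Bu(t)]\,dt+[CX(t)+Du(t)]\,dW(t), \tag{2.1}
$$
where $X\in\mathbb R^n$, $u\in\mathbb R^m$, and $W$ is a scalar Brownian motion. The initial state is independent of $W$ and satisfies $\Sigma_0:=\mathbb E X(0)X(0)^\top\succ0$.

Under the feedback $u=KX$, put $\widetilde X(t)=e^{-\alpha t}X(t)$. Let $\mathcal K^{(\alpha)}$ be the set of gains for which $\mathbb E|\widetilde X(t)|^2\to0$ from every initial state. The goal is to find an element of $\mathcal K^{(0)}$. We work under the hypotheses of [1].

**Assumption 1.** The set $\mathcal K^{(0)}$ is nonempty, and the initial discount factor $\alpha_0>0$ satisfies
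$$
\alpha_0>\tfrac12\big(\lambda_n(A+A^\top)+\|C\|_2^2\big). \tag{2.2}
$$

Condition (2.2) implies $0\in\mathcal K^{(\alpha_0)}$ [1, Lemma 3.1].

**B. The discounted SLQ problem**

For $Q,R\succ0$, define
$$
J_\alpha(K)=\mathbb E\int_0^\infty\widetilde X(t)^\top(Q+K^\top RK)\widetilde X(t)\,dt,\qquad J_\alpha^*=\inf_{K\in\mathcal K^{(\alpha)}}J_\alpha(K).
$$
Clearly $J_\alpha^*$ is nonincreasing in $\alpha$. An *instance* is a tuple $(A,B,C,D,Q,R,\Sigma_0,\alpha_0)$ satisfying Assumption 1. Put $A_\alpha=A-\alpha I$ and
$$
\mathcal L_{\alpha,K}(P)=(A_\alpha+BK)^\top P+P(A_\alpha+BK)+(C+DK)^\top P(C+DK).
$$
The next lemma is standard; see Ait Rami and Zhou [15] and Sun and Yong [16].

**Lemma 2.1.** *(a) We have $K\in\mathcal K^{(\alpha)}$ if and only if $\mathcal L_{\alpha,K}(P)\prec0$ for some $P\succ0$. In that case $\mathcal L_{\alpha,K}$ is invertible and $A_\alpha+BK$ is Hurwitz.*

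*(b) The set $\mathcal K^{(\alpha)}$ is nonempty if and only if some $P\succ0$ satisfies the Riccati equation*
$$
\min_u\big\{2x^\top P(A_\alpha x+Bu)+(Cx+Du)^\top P(Cx+Du)+x^\top Qx+u^\top Ru\big\}=0\quad\text{for all }x. \tag{2.3}
$$
*This $P$ is unique. The minimizer $u=K_\alpha^*x$ defines the optimal gain $K_\alpha^*\in\mathcal K^{(\alpha)}$, and $J_\alpha^*=\operatorname{Tr}(P\Sigma_0)$.*

The derivative of (2.3) with respect to $P$ at the solution is the invertible map $\mathcal L_{\alpha,K_\alpha^*}$. Hence $J_\alpha^*$ and $K_\alpha^*$ depend smoothly on $(\alpha,A,B,C,D)$ near any point at which $\mathcal K^{(\alpha)}\ne\emptyset$.

**C. Cost rules**

In iteration $j$, the discount method computes $K_{j+1}=K^*_{\alpha_j}$ and chooses $\alpha_{j+1}\in[0,\alpha_j)$. The update is *safe* if $K_{j+1}\in\mathcal K^{(\alpha_{j+1})}$, so that PI can be restarted from $K_{j+1}$. The number of updates $N$ is the first index with $\alpha_N=0$, or $\infty$ if there is none.

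**Definition 2.1.** A *cost rule with tolerance* $\eta\ge0$ receives in iteration $j$ a reading $\widehat J_j$ with $|\widehat J_j-J^*_{\alpha_j}|\le\eta$. It chooses $\alpha_{j+1}$ from $\widehat J_0,\dots,\widehat J_j$ and the known data $(n,m,Q,R,\Sigma_0,\alpha_0,\eta)$. It is *safe on a class of instances* if all its updates are safe, for every instance of the class and all admissible readings. The readings are *exact* if $\eta=0$.

No limit is placed on the computation that a rule performs.

## 3. Updating the discount factor via cost values

**A. A rule with memory**

The rule (1.1) guards against the possibility that the whole cost comes from one slow mode. Such a mode also makes the cost change rapidly with $\alpha$. The next lemma therefore bounds the step by a difference of costs. We use the conventions $J_\infty(K)=0$ and $1/\infty=0$.

**Lemma 3.1.** *Let $K\in\mathcal K^{(\alpha)}$, $h\in(0,\infty]$ and $d\ge(J_\alpha(K)-J_{\alpha+h}(K))/\mu$. If $\Delta>0$ satisfies*
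$$
\frac1\Delta\ge\frac1{2h}+\frac{4d}{\theta^2},
$$
*then $K\in\mathcal K^{(\alpha-\Delta)}$ and $J_{\alpha-\Delta}(K)\le\zeta J_\alpha(K)$.*

*Proof.* Let $\Sigma(t)=\mathbb E\widetilde X(t)\widetilde X(t)^\top$ and $\psi(t)=\operatorname{Tr}[(Q+K^\top RK)\Sigma(t)]/\mu$. Then
$$
\Sigma(r)\preceq\operatorname{Tr}(\Sigma(r))I\preceq\psi(r)\lambda_1(\Sigma_0)I\preceq\psi(r)\Sigma_0 .
$$
Second moments evolve by a linear, order-preserving semigroup. Thus $\Sigma(t+r)\preceq\psi(r)\Sigma(t)$, and
$$
\psi(t+r)\le\psi(t)\psi(r). \tag{3.1}
$$

Put $\tau=\int_0^\infty\min\{1,\psi(t)\}\,dt$. Suppose first that $h<\infty$. A minimum is at most any convex combination, and $1-e^{-4ht/\theta}\le(2/\theta)(1-e^{-2ht})$. Therefore
$$
\tau\le\int_0^\infty e^{-4ht/\theta}dt+\int_0^\infty(1-e^{-4ht/\theta})\psi(t)\,dt\le\frac\theta{4h}+\frac{2d}\theta\le\frac\theta{2\Delta}.
$$
If $h=\infty$, the same conclusion follows from $\tau\le d$.

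Let $\Phi(t)=\int_t^\infty\psi$ and $\Xi(t)=\int_t^\infty\Phi$. By (3.1) and monotonicity, $\Phi(t+r)\le\min\{1,\psi(r)\}\Phi(t)$. Integration in $r$ gives $\Xi\le\tau\Phi=-\tau\Xi'$, so $\Xi(t)\le\tau\Phi(0)e^{-t/\tau}$. Taylor's formula and Tonelli's theorem now yield
$$
\begin{aligned}
\int_0^\infty e^{2\Delta t}\psi(t)\,dt&=\Phi(0)+2\Delta\,\Xi(0)+4\Delta^2\int_0^\infty e^{2\Delta t}\,\Xi(t)\,dt\\
&\le\Big(1+\theta+\frac{\theta^2}{1-\theta}\Big)\Phi(0)=\zeta\Phi(0).
\end{aligned}
$$
This is the cost bound. It also shows that $e^{2\Delta r}\psi(r)<1$ for some $r>0$. By (3.1), $e^{2\Delta t}\Sigma(t)\to0$. Since $\Sigma_0\succ0$, we obtain $K\in\mathcal K^{(\alpha-\Delta)}$. ∎

We apply the lemma with $h$ equal to the previous decrement.

**Algorithm 1.** Set $K_0=0$, $\widehat J_{-1}=0$ and $\Delta\alpha_{-1}=\infty$. For $j=0,1,\dots$, while $\alpha_j>0$:

- **a.** Run PI from $K_j$ at the discount factor $\alpha_j$, and obtain a gain $K_{j+1}$ and a reading $\widehat J_j$.
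- **b.** Set $\alpha_{j+1}=\max\{\alpha_j-\Delta\alpha_j,0\}$, where
$$
\frac1{\Delta\alpha_j}=\frac1{2\Delta\alpha_{j-1}}+\frac{4(\widehat J_j-\widehat J_{j-1}+2\eta)}{\mu\theta^2}. \tag{3.2}
$$

Both the model-based and the model-free algorithm of [1] already compute the reading, so (3.2) requires no additional data. The following theorem also allows step a to be inexact.

**Theorem 3.1.** *Let Assumption 1 hold. Suppose that step a returns $K_{j+1}\in\mathcal K^{(\alpha_j)}$ and $\widehat J_j$ with*
$$
J_{\alpha_j}(K_{j+1})-\eta\le\widehat J_j\le J^*_{\alpha_j}+\eta .
$$
*Then $K_{j+1}\in\mathcal K^{(\alpha_{j+1})}$ and $J_{\alpha_{j+1}}(K_{j+1})\le\zeta J_{\alpha_j}(K_{j+1})$ for every $j$. Algorithm 1 returns a stabilizer of (2.1) after*
$$
N\le\Big\lceil\frac{\sqrt{8\kappa}}\theta+\frac{24\alpha_0\eta}{\mu\theta^2}\Big\rceil
$$
*updates.*

*Proof.* For $j\ge1$, we have $\widehat J_{j-1}-\eta\le J^*_{\alpha_{j-1}}\le J_{\alpha_{j-1}}(K_{j+1})$. Hence
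$$
\widehat J_j-\widehat J_{j-1}+2\eta\ge J_{\alpha_j}(K_{j+1})-J_{\alpha_{j-1}}(K_{j+1})>0 .
$$
This also holds for $j=0$, with $\alpha_{-1}=\infty$. Lemma 3.1 with $h=\Delta\alpha_{j-1}$ proves the first assertion.

Suppose that $\alpha_k>0$ for some $k\ge1$, and let $S=\sum_{j<k}1/\Delta\alpha_j$. Summing (3.2) gives
$$
S\le\frac S2+\frac{4(\widehat J_{k-1}+2k\eta)}{\mu\theta^2},\qquad\text{so}\qquad S\le\frac{8(J_0^*+3k\eta)}{\mu\theta^2}.
$$
Since $\sum_{j<k}\Delta\alpha_j<\alpha_0$, the Cauchy–Schwarz inequality gives
$$
k^2<\alpha_0S\le\frac{8\kappa}{\theta^2}+\frac{24\alpha_0\eta}{\mu\theta^2}\,k .
$$
Thus $k<\sqrt{8\kappa}/\theta+24\alpha_0\eta/(\mu\theta^2)$, which proves the bound. ∎

**B. Hiding a slow mode**

One might hope to lower the exponent further by using higher differences of the cost. We now construct the systems that prevent this.

Let $L\ge5$ be an absolute constant, to be fixed in the proof of Lemma 3.4. For $2\le n\le H$, let $\mathcal B(n,H)$ be the class of instances with
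$$
m=2n,\quad Q=I,\quad R=I,\quad\Sigma_0=\operatorname{diag}(H,1,\dots,1),\quad\alpha_0=L,
$$
whose matrices $A,B,C,D$ have spectral norm at most $\sqrt L$. The *reference instance* in this class has $B=D=0$ and
$$
dX_1=-2X_1dt,\qquad dX_2=-X_2dt+X_1dW,\qquad dX_i=-2X_idt\quad(3\le i\le n). \tag{3.3}
$$
Equation (2.3) has a diagonal solution for this instance, and its optimal cost is
$$
f(\alpha)=\frac1{2(\alpha+2)}\Big(H+n-1+\frac{H+2}{2(\alpha+1)}\Big). \tag{3.4}
$$
In particular, $\kappa=L(3H+2n)/8$ lies between $3LH/8$ and $LH$.

We shall imitate $f$ by systems that have a drift eigenvalue at a prescribed point $a\in(0,1)$. Put
$$
s=2(\alpha-a),\qquad b=2(a+1)\in(2,4),\qquad\beta=2(a+2)\in(4,6).
$$

**Definition 3.1.** A *chain* of length $k$ is a list of triples $(e_i,w_i,\delta_i)$, $1\le i\le k$, with $e_i\in[0,\beta]$, $\delta_i\in[0,L]$, $w_i\in[0,L]$ for $i<k$, and $w_k\ge0$. For $s>0$, define
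$$
p_1=\frac1{s+e_1},\qquad q_i=\frac{p_i}{1+\delta_ip_i},\qquad p_{i+1}=\frac{1+w_iq_i}{s+e_{i+1}}. \tag{3.5}
$$
We call $q_k$ the *output*, $w_k$ the *output weight*, and the other $w_i$ the *inner weights*. The *contribution* of the chain is
$$
\sum_{i=1}^k\big[(\beta-e_i)p_i+w_iq_i\big].
$$
A function $G(s)$ is *realizable with $k$ states* if it is the sum of the contributions of chains of total length at most $k$.

For example, the one-state chain $(e,w,0)$ contributes
$$
\frac{\beta-e+w}{s+e}. \tag{3.6}
$$

**Lemma 3.2.** *Let $G$ be realizable with $n-1$ states, have a pole at $0$, and satisfy $\lim_{s\to\infty}sG(s)\le5H$. Then there are systems $\mathcal S_\nu$, $0\le\nu\le1$, with common matrices $A,C,D$ and with $B=[\,0\ \ \nu I\,]$, such that:*

*(a) $a$ is an eigenvalue of $A$, and $\mathcal S_\nu\in\mathcal B(n,H)$ for $\nu>0$;*

*(b) for $\nu=0$ and $\alpha>a$, the set $\mathcal K^{(\alpha)}$ is nonempty and*
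$$
J^*_\alpha-f(\alpha)=\frac1{2(\alpha+2)}\Big(G(s)-\frac{H+2}{s+b}\Big). \tag{3.7}
$$

*Proof.* Add copies of the chain $(\beta,0,0)$, which contributes zero, until the total length is $n-1$. Let the first coordinate $Z$ obey $dZ=-2Z\,dt$. To each chain of length $k$, assign its own coordinates $Y_1,\dots,Y_k$ and its own inputs $u_1,\dots,u_k$ among the first $n$ inputs. For $\nu=0$, let
$$
dY_i=(a-e_i/2)Y_i\,dt+\big(\sqrt{w_i}\,Y_{i+1}+\sqrt{\delta_i}\,u_i\big)dW,\qquad Y_{k+1}:=Z/\sqrt H. \tag{3.8}
$$
The last $n$ inputs act only through $B$.

(a) The matrix $A$ is diagonal, with entries in $[-2,a]$. Since $G$ has a pole at $0$, some $e_i$ vanishes, so $a$ is an eigenvalue. Also $\|D\|_2^2\le L$.

We have $sp_i\to1$ and $sq_i\to1$ as $s\to\infty$. Thus the sum of all output weights is at most $\lim sG(s)\le5H$. Each row of $C$ has at most one nonzero entry, so $C^\top C$ is diagonal, and $\|C\|_2^2\le\max\{L,5\}=L$. Hence (2.2) holds with $\alpha_0=L$.

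For $\nu>0$, let $K$ feed $-\rho X$ into the last $n$ inputs and zero into the others. Then $\mathcal L_{0,K}(I)=2A-2\nu\rho I+C^\top C\prec0$ for large $\rho$. Thus $\mathcal S_\nu$ is stabilizable.

(b) Take $P$ diagonal, with entry $p_Z$ for $Z$ and $p_i$ for $Y_i$. The minimization in (2.3) separates into the problems
$$
\min_{u_i}\big\{u_i^2+p_i(\sqrt{w_i}\,y_{i+1}+\sqrt{\delta_i}\,u_i)^2\big\}=w_iq_i\,y_{i+1}^2 .
$$
Consequently (2.3) reduces to (3.5) and
$$
(s+\beta)p_Z=1+\frac1H\sum_{\text{chains}}w_kq_k .
$$
All entries are positive, so Lemma 2.1(b) gives $J_\alpha^*=Hp_Z+\sum p_i$. Write $(s+\beta)p_i=(s+e_i)p_i+(\beta-e_i)p_i$ and use (3.5). This gives
$$
(s+\beta)J_\alpha^*=H+n-1+G(s).
$$
Since $s+\beta=2(\alpha+2)$ and $s+b=2(\alpha+1)$, comparison with (3.4) proves (3.7). ∎

The term $(H+2)/(s+b)$ in (3.7) serves as a budget. The next lemma spends part of it to produce poles with negative residues. Its factor $c_i^{-2}$ is the source of the exponent $1/2$.

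**Lemma 3.3.** *Let $k\ge1$, $c_1,\dots,c_k\in(0,1]$ and $r_1,\dots,r_k\ge0$. There is $\omega\ge0$, with $\omega=O\big(\sum_i(1+r_i)/c_i^2\big)$, such that*
$$
\frac{3\beta}s-\sum_{i=1}^k\frac{r_i}{s+c_i}+\frac\omega{s+b}
$$
*is realizable with $6k$ states.*

*Proof.* We first show that, for $0\le c'<c\le1$ and $r\ge0$, three states realize
$$
\frac{3(\beta-c')}{s+c'}-\frac r{s+c}+\frac{\omega'}{s+b}\qquad\text{with}\quad0\le\omega'\le\frac{48r}{(c-c')^2}. \tag{3.9}
$$
Put $x=s+c'$, $\bar c=c-c'$, $\bar b=b-c'$ and $\rho=\sqrt{\bar c^2+\bar b^2}$. Define
$$
\gamma=\bar c+\bar b-\rho\in(0,\bar c),\qquad\delta=(\bar c+\bar b+\rho)/2\le5 .
$$
Then $\gamma/2+\delta=\bar c+\bar b$ and $\gamma\delta=\bar c\bar b$. The chain $(c',\gamma,0),(c'+\gamma/2,w,\delta)$ therefore has
$$
p_1=\frac1x,\qquad p_2=\frac2x-\frac1{x+\gamma/2},\qquad q_2=\frac{x+\gamma}{(x+\bar c)(x+\bar b)}.
$$
Together with the one-state chain $(c'+\gamma/2,0,0)$, it contributes $3(\beta-c')/x+wq_2$. The choice $w=r(\bar b-\bar c)/(\bar c-\gamma)$ gives the function in (3.9), with $\omega'=r(\bar b-\gamma)/(\bar c-\gamma)$. The bound on $\omega'$ follows from $\bar b\le4$ and
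$$
\bar c-\gamma=\frac{\bar c^2}{\rho+\bar b}\ge\frac{\bar c^2}{3\bar b}.
$$

Now apply (3.9) to each pair $(c_i,r_i)$, with $c_i'$ the power of two in $(c_i/4,c_i/2]$. This adds $O(\sum r_i/c_i^2)$ to $\omega$. It also introduces the unwanted terms $3(\beta-c_i')/(s+c_i')$.

Let $h_1>\dots>h_l$ be the distinct values of the $c_i'$, with multiplicities $k_1,\dots,k_l$, and put $h_{l+1}=0$. For $j=1,\dots,l$ in turn, cancel the unwanted terms at $-h_j$ by (3.9) with $c=h_j$ and $c'=h_{j+1}\le h_j/2$. These terms include the one left by step $j-1$, so their total residue is at most $18(k_j+1)$. The steps together add
$$
O\Big(\sum_jk_j/h_j^2\Big)=O\Big(\sum_ic_i^{-2}\Big)
$$
to $\omega$. The last step leaves $3\beta/s$, and $3(k+l)\le6k$ states have been used. ∎

For exact interpolation, we also use complex poles, some of which lie in the right half-plane. They enter through the functions
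$$
\phi_\sigma(\xi)=\frac{\xi(1+\sigma\xi)^2}{(1-\sigma)^4\xi^4+(1+\sigma\xi)^4},\qquad0\le\sigma\le1. \tag{3.10}
$$

**Lemma 3.4.** *There are absolute constants $L\ge5$ and $\varepsilon\in(0,1/2]$ with the following property. For all $\sigma\in(0,1)$ and $g\ge0$, there is $r\ge0$, with $r=O(1+g)$, such that*
$$
-\frac g\sigma\,\phi_\sigma\Big(\frac s\sigma\Big)+\frac r{s+\varepsilon\sigma}
$$
*is realizable with $O(1)$ states.*

*Proof.* Multiply the numerator and the denominator of (3.10) by $(1+\xi)^3$. The new denominator has degree seven. Its eight coefficients are bounded and are at least $1/8$, because $(1-\sigma)^4+\sigma^4\ge1/8$. For a small absolute $\varepsilon$, its coefficients in powers of $\xi+2\varepsilon$ are therefore at least $1/16$. Put
$$
z=\frac1{\xi+2\varepsilon},\qquad y=\frac1{\xi+\varepsilon}.
$$
Then $\phi_\sigma=U(z)/V(z)$, where $V(z)=\sum_{l=0}^7v_lz^l$ and $v_0=1$. The $v_l$ lie between two positive absolute constants, and $U$ has degree at most seven and bounded coefficients. Fix $L\ge5$ so that $v_{l+1}/v_l\le L$ for all $l$ and $\sigma$.

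We use three families of chains, written first in the variable $\xi$ in place of $s$. Unless stated otherwise, $e_i=2\varepsilon$, $\delta_i=0$, and inner weights equal $1$.

- *Type I*, for $0\le l\le7$. The length is $7+l$, with $w_{7-j}=v_{j+1}/v_j$ for $1\le j\le6$ and $\delta_7=v_1$. The first seven steps of (3.5) are Horner's scheme. They give $p_7=(V-1)/v_1$ and $q_7=(1-1/V)/v_1$. The output is a polynomial in $z$ of degree at most $l$, minus $z^l/(v_1V)$.
- *Type II*, for $1\le l\le7$. The length is $l$, and the output is $z+\dots+z^l$.
- *Type III*, for $0\le l\le7$. The length is $l+1$, with $e_1=\varepsilon$, and with $w_1=2\varepsilon$ if $l\ge1$. For $l=0$, the output is $y$. For $l\ge1$, the identity $\varepsilon zy=y-z$ gives $p_2=2y-z$. By induction, the output is $-z^l$ plus lower powers of $z$ plus a multiple of $y$.

Take one copy of each of these chains. Multiply every $e_i$, every $\delta_i$ and every inner weight by $\sigma$. By (3.5), this replaces $p_i(\xi)$ and $q_i(\xi)$ by $\sigma^{-1}p_i(s/\sigma)$ and $\sigma^{-1}q_i(s/\sigma)$. In terms of the unscaled data, the total contribution $G$ satisfies
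$$
\sigma G(\sigma\xi)=\sum_{\text{chains}}w_kq_k(\xi)+T_0(\xi),\qquad T_0=\sum_{\text{states}}(\beta-\sigma e_i)p_i+\sigma\sum_{\text{inner}}w_iq_i .
$$
The function $T_0$ does not depend on the output weights. It remains to choose these weights so that
$$
\sum_{\text{chains}}w_kq_k=T+ry,\qquad T:=-g\phi_\sigma-T_0 .
$$

By the descriptions above,
$$
T=\sum_{l=0}^7\tau_l\frac{z^l}{V(z)}+\pi(z)+\tau y,
$$
where $\pi$ is a polynomial of degree at most seven, and all coefficients are $O(1+g)$. Since $\sum_lv_lz^l/V=1$, we may replace each $\tau_l$ by $\tau_l-Mv_l$ and $\pi$ by $\pi+M$. A suitable $M=O(1+g)$ makes every $\tau_l$ nonpositive.

Give the Type I chains the output weights $-v_1\tau_l$, and subtract their weighted outputs from $T$. What remains is a polynomial in $z$ plus a multiple of $y$. The polynomial has no constant term, because $T$ and all outputs vanish as $\xi\to\infty$.

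For $l=7,\dots,1$, remove the term in $z^l$ by the Type II chain if its coefficient is positive, and by the Type III chain otherwise. Unused chains get output weight zero. The remainder is $\tau'y$, with $|\tau'|=O(1+g)$. If $\tau'>0$, remove it by the Type III chain with $l=0$, and put $r=0$. Otherwise put $r=-\tau'$. Since $y/\sigma=1/(s+\varepsilon\sigma)$, the proof is complete. ∎

**C. Exact cost values**

We can now prove the main result.

**Theorem 3.2.** *There is an absolute constant $c_*>0$ with the following property. Let $2\le n\le H$, and consider a deterministic cost rule with exact readings that is safe on $\mathcal B(n,H)$. On the reference instance (3.3), it makes*
$$
N\ge c_*\min\{n,\sqrt\kappa\}
$$
*updates. In particular, $N=\Omega(\sqrt\kappa)$ when $n=\lceil\sqrt H\rceil$.*

*Proof.* Suppose that the run $\alpha_0>\dots>\alpha_N=0$ has $N<c_*\min\{n,\sqrt\kappa\}$, with $c_*$ sufficiently small. We construct an instance on which the rule makes an unsafe update.

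*Step 1: position of the hidden mode.* Let $\ell$ be the first index with $\alpha_\ell\le1-\ell/N$. Then $1\le\ell\le N$. Put
$$
a=1-\frac{\ell-1/2}N\in(0,1),\qquad s_j=2(\alpha_{\ell-j}-a)\quad(1\le j\le\ell).
$$
We have $\alpha_\ell<a$. The minimality of $\ell$ gives $s_j>(2j-1)/N\ge j/N$.

*Step 2: interpolation.* Lemma A.1 provides $\sigma_i\in(0,1)$ and $g_i>0$, with $\sum_{i\le\ell}(1+g_i)/\sigma_i^2=O(N^2)$, such that
$$
E(s):=\frac{3\beta}s-\sum_{i=1}^\ell\frac{3\beta g_i}{\sigma_i}\,\phi_{\sigma_i}\Big(\frac s{\sigma_i}\Big)
$$
vanishes at $s_1,\dots,s_\ell$.

Apply Lemma 3.4 to each term of the sum. This produces the extra terms $r_i/(s+\varepsilon\sigma_i)$, with $r_i=O(1+g_i)$. Also add $\ell$ one-state chains $(e_i,1,0)$, with distinct $e_i\in[1/2,1]$. We call these the *tuning chains*.

Use Lemma 3.3 once, to cancel both the extra terms and the contributions of the tuning chains. The result realizes $E(s)+\omega/(s+b)$ with $O(N)$ states, where $\omega=O(N^2)$. Since $\kappa\le LH$ and $c_*$ is small, we have $\omega\le H$ and $H\ge20$, and at most $n-2$ states have been used. Adding the chain $(b,H-\omega,0)$ gives, by (3.6),
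$$
G(s)=\frac{H+2}{s+b}+E(s).
$$
This function has a pole at $0$, and $\lim sG(s)\le H+20\le2H$. Let $\mathcal S_\nu$ be the systems of Lemma 3.2. By (3.7), the optimal cost of $\mathcal S_0$ equals $f$ at $\alpha_0,\dots,\alpha_{\ell-1}$.

*Step 3: restoring stabilizability.* Regard these $\ell$ optimal costs as functions of $\nu$ and of the output weights $w=(w_1,\dots,w_\ell)$ of the tuning chains. They are smooth near $\nu=0$, $w=(1,\dots,1)$. By (3.6) and (3.7), their Jacobian in $w$ at that point is
$$
\Big[\frac1{2(\alpha_{\ell-j}+2)(s_j+e_i)}\Big]_{j,i=1}^\ell .
$$
This is a Cauchy matrix with rescaled rows, so it is invertible. By the implicit function theorem, there are weights $w(\nu)\to(1,\dots,1)$ for which all $\ell$ costs remain exactly equal to $f$. For small $\nu>0$, the resulting system belongs to $\mathcal B(n,H)$ by Lemma 3.2(a).

*Step 4: the unsafe update.* On this system, the rule receives the same first $\ell$ readings as on (3.3). It therefore moves from $\alpha_{\ell-1}$ to $\alpha_\ell$. As $\nu\to0$, the gain $K^*_{\alpha_{\ell-1}}$ stays bounded, so $A+BK^*_{\alpha_{\ell-1}}\to A$. Since $A$ has the eigenvalue $a>\alpha_\ell$, the matrix $A_{\alpha_\ell}+BK^*_{\alpha_{\ell-1}}$ is not Hurwitz for small $\nu$. By Lemma 2.1(a), the update is unsafe, which is a contradiction. ∎

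**D. Inexact cost values**

When the readings have finite accuracy, the hidden system can be chosen without knowing the run. Its dimension can then be fixed, and the argument extends to randomized rules.

**Theorem 3.3.** *There is an absolute constant $c_*>0$ with the following property. Let $k\ge1$, $7k+2\le n\le H$ and $0<\eta\le1$. Consider a randomized cost rule with tolerance $\eta$. Suppose that, for every instance in $\mathcal B(n,H)$ and all admissible readings, it makes an unsafe update with probability at most $1/2$. Then, on (3.3) with the readings $\widehat J_j=f(\alpha_j)$,*
$$
\mathbb EN\ge\frac{c_*}{k^2}\,\kappa^{k/(2k+2)}\,\eta^{1/(k+1)}.
$$

*Proof.* Let $M\ge1$ be a large absolute constant, and put
$$
\epsilon_0=M/\sqrt H,\qquad h=2k^2(\epsilon_0^k/\eta)^{1/(k+1)}.
$$
If $\epsilon_0>1$, then $\kappa=O(1)$ and the claim follows from $N\ge1$. Otherwise, since $\kappa\le LH$, it suffices to prove $\mathbb EN\ge1/(8h)$. We may thus assume that $h\le1/4$. This gives $\epsilon_0k^2\le h\le1$.

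Fix $a\in(0,1)$. By Lemma A.2,
$$
E(s):=\frac{3\beta}s\prod_{i=1}^k\Big(1+\frac s{\epsilon_0i^2}\Big)^{-1}=\frac{3\beta}s+\sum_{i=1}^k\frac{\rho_i}{s+\epsilon_0i^2},\qquad|\rho_i|\le36 .
$$
Realize each term $(\rho_i+42)/(s+\epsilon_0i^2)$ by (3.6). Then apply Lemma 3.3 with $c_i=\epsilon_0i^2$ and $r_i=42$. This realizes $E+\omega/(s+b)$ with $7k$ states, where $\omega=O(\epsilon_0^{-2})$. Choose $M$ so that $\omega\le H$. One more state then realizes $G=(H+2)/(s+b)+E$, and Lemma 3.2 applies.

For $\alpha\ge a+h$, formula (3.7) shows that the optimal cost of $\mathcal S_0$ satisfies
$$
|J^*_\alpha-f(\alpha)|\le\frac{18\,(k!)^2\epsilon_0^k}{4\,(2h)^{k+1}}<\frac\eta2 .
$$
By compactness, we can fix $\nu>0$ so that two properties hold for $\mathcal S_\nu$ and all $\alpha\in[a+h,\alpha_0]$. First, $f(\alpha)$ is an admissible reading. Second, $A+BK_\alpha^*$ has an eigenvalue with real part greater than $a-h$.

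Run the rule on (3.3) and on $\mathcal S_\nu$ with the same random choices. Supply the reading $f(\alpha_j)$ in both runs as long as $\alpha_j\ge a+h$. If the first run jumps over the interval $(a-h,a+h)$, then so does the second, and that update is unsafe. Such a jump therefore has probability at most $1/2$.

We may assume that $\mathbb EN<\infty$. Take $a=h,3h,\dots,(2\lfloor1/(2h)\rfloor-1)h$. This gives at least $1/(4h)$ disjoint intervals in $(0,1)$. The run on (3.3) visits each of them with probability at least $1/2$. Hence $\mathbb EN\ge1/(8h)$. ∎

**Remark 1.** For fixed $\eta$ and $n\ge9$, the choice $k=\lfloor(n-2)/7\rfloor$ gives the exponent $1/2-O(1/n)$. For fixed $\eta$ and $k=\lceil\log H\rceil$, the bound is $\Omega(\sqrt\kappa/\log^2\kappa)$ in dimension $O(\log\kappa)$.

**Remark 2.** The reference instance is already stable, although no safe cost rule can confirm this quickly. To obtain an unstable example, append the decoupled block $dY=(Y+v)\,dt$, with its own input $v$, to all systems. This adds the same bounded function to every optimal cost and leaves the proofs intact.

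Both lower bounds also hold with $\Sigma_0=I$, for rules whose safety requirement covers all stabilizable systems with $0\in\mathcal K^{(\alpha_0)}$. Put $Y_{k+1}=Z$ in (3.8), and replace $X_1dW$ by $\sqrt H X_1dW$ in (3.3). Then $H+n-1$ becomes $n$ in the cost formulas, and (3.7) is unchanged. Now $\|C\|_2=O(\sqrt H)$, so (2.2) may fail. However, (3.5) with all $\delta_i=0$ gives a positive solution of $\mathcal L_{\alpha_0,0}(P)=-I$, so $0\in\mathcal K^{(\alpha_0)}$.

## 4. A scalar example

We finally show that the memory in (3.2) is necessary. Call a deterministic cost rule *memoryless* if $\alpha_{j+1}$ is a function of $(\alpha_j,\widehat J_j)$ that does not depend on $j$ or $\alpha_0$. The rule (1.1) is of this kind.

**Proposition 4.1.** *Consider a memoryless cost rule with exact readings that is safe on all instances with $n=m=1$ and $Q=R=\Sigma_0=1$. On these instances, its decrements satisfy $\alpha_j-\alpha_{j+1}\le1/(2J^*_{\alpha_j})$. On the instance*
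$$
A=1,\qquad0<B\le1/4,\qquad C=D=0,\qquad\alpha_0=2, \tag{4.1}
$$
*it makes $N\ge1/(4B^2)\ge\kappa/20$ updates.*

*Proof.* Given $\alpha,J>0$ and $0<\nu<1/J$, consider the noise-free system with
$$
A=\alpha-\frac1{2J}+\frac{\nu^2J}2,\qquad B=\nu,\qquad\alpha_0=\alpha .
$$
It satisfies Assumption 1, and (2.3) gives $J_\alpha^*=J$ and $K_\alpha^*=-\nu J$. A safe decrement is smaller than $1/(2J)+\nu^2J/2$. Letting $\nu\to0$ proves the first claim.

For (4.1), we have
$$
J_\alpha^*=\frac{1-\alpha+\sqrt{(1-\alpha)^2+B^2}}{B^2},\qquad A+BK_\alpha^*=\alpha-\sqrt{(1-\alpha)^2+B^2}.
$$
In particular, $\kappa\le5/B^2$. A safe update from $\alpha_j>3/4$ has $\alpha_{j+1}>1/4$, so a finite run contains an iterate in $(1/4,3/4]$. From then on, $J^*_{\alpha_j}\ge1/(2B^2)$, and each decrement is at most $B^2$. Hence $N\ge1/(4B^2)$. ∎

Thus, on these scalar instances, the decrement (1.1) is within the factor $\theta$ of the largest safe memoryless decrement. For a concrete comparison, take $B=10^{-3}$ in (4.1), with $\zeta=10$ and exact readings. Every safe memoryless rule needs at least $250{,}000$ updates. By Theorem 3.1, Algorithm 1 needs at most $6{,}286$.

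## 5. Conclusion

Among safe deterministic rules that observe only optimal cost values, the optimal dimension-free number of discount updates is $\Theta(\kappa)$ without memory and $\Theta(\sqrt\kappa)$ with memory. One earlier cost and one earlier decrement suffice to reach the second order. The exact history of all costs improves it by at most a constant factor.

We have not optimized the constants, and the one in Theorem 3.2 is small. The optimal order for exact readings in a fixed dimension is not determined here. Our hidden systems use multiplicative noise, so the corresponding question for rules that need only be safe on noise-free systems also remains open.

## Appendix A. Two auxiliary lemmas

The expansion in the first proof is Foster's expansion of a reactance function [12].

**Lemma A.1.** *Let $1\le\ell\le N$, and let $s_j\ge j/N$ for $1\le j\le\ell$. There are $\sigma_k\in(0,1)$ and $g_k>0$, $1\le k\le\ell$, such that*
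$$
\sum_{k=1}^\ell\frac{1+g_k}{\sigma_k^2}\le95N^2\qquad\text{and}\qquad\sum_{k=1}^\ell\frac{g_k}{\sigma_k}\,\phi_{\sigma_k}\Big(\frac{s_j}{\sigma_k}\Big)=\frac1{s_j}\quad(1\le j\le\ell).
$$

*Proof.* Put $y_j=s_j/(1+s_j)$, so that $y_j\ge j/(2N)$. Define
$$
\Pi(z)=\prod_{j=1}^\ell\Big(1+\frac z{y_j^2}\Big)^2,\qquad F(z)=\frac{\Pi(z)-\Pi(-z)}{\Pi(z)+\Pi(-z)}.
$$
Then $F(y_j^2)=1$. The function $F$ is odd and vanishes at infinity, and its denominator has degree $2\ell$. For real $x$,
$$
F(\mathrm ix)=\mathrm i\tan\vartheta(x),\qquad\vartheta(x)=2\sum_j\arctan(x/y_j^2).
$$
On $[0,\infty)$, the function $\vartheta$ increases from $0$ to $\ell\pi$. Define $c_k>0$ by $\vartheta(c_k^2)=(k-\frac12)\pi$. The points $\pm\mathrm ic_k^2$ are then all the poles of $F$. They are simple, with residues $1/\vartheta'(c_k^2)>0$. Hence
$$
F(z)=\sum_{k=1}^\ell\rho_k\frac{c_k^4z}{z^2+c_k^4},\qquad\rho_k>0,\qquad\sum_k\rho_k=F'(0)=2\sum_jy_j^{-2}\le14N^2 .
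$$

Comparison of the sum with an integral gives
$$
\vartheta(c^2)\le2\sum_{j\ge1}\arctan\frac{(2Nc)^2}{j^2}\le4Nc\int_0^\infty\arctan(x^{-2})\,dx=2\sqrt2\,\pi Nc .
$$
Therefore $c_k\ge k/(6N)$. Put $\sigma_k=c_k/(1+c_k)$ and $g_k=\rho_k\sigma_k^2$. Then $1/\sigma_k\le7N/k$, so $\sum\sigma_k^{-2}\le81N^2$. This proves the inequality.

Finally, let $y=s/(1+s)$. Since $\sigma_k/c_k=1-\sigma_k$,
$$
\frac1s\cdot\frac{c_k^4y^2}{y^4+c_k^4}=\frac{s(1+s)^2}{(s/c_k)^4+(1+s)^4}=\sigma_k\,\phi_{\sigma_k}\Big(\frac s{\sigma_k}\Big).
$$
Multiply by $\rho_k$, sum over $k$, and use $F(y_j^2)=1$. This gives the interpolation identities. ∎

**Lemma A.2.** *For $\epsilon>0$ and $k\ge1$,*
$$
\frac1s\prod_{i=1}^k\Big(1+\frac s{\epsilon i^2}\Big)^{-1}=\frac1s+\sum_{i=1}^k\frac{r_i}{s+\epsilon i^2}\qquad\text{with}\quad|r_i|\le2 .
$$

*Proof.* All poles are simple, and the residue at $-\epsilon i^2$ is
$$
r_i=-\prod_{j\ne i}\Big(1-\frac{i^2}{j^2}\Big)^{-1}=\frac{2(-1)^i(k!)^2}{(k-i)!\,(k+i)!}=2(-1)^i\binom{2k}{k-i}\Big/\binom{2k}k .
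$$
The central binomial coefficient is the largest, so $|r_i|\le2$. ∎
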